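# How Much Rank Do Soft Forward-Backward Representations Need for General Utilities?

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft forward-backward representations (Soft FB) optimize a general utility by searching entropy-regularized policies indexed by a $d$-dimensional embedding. The known guarantee requires full rank. We study how far $d$ can be lowered in finite MDPs with $S$ states, $A$ actions and a full-support initial distribution, when the backward map is chosen freely and the forward map is fitted exactly.

For the class of all utilities that are 1-Lipschitz in total variation, little can be saved. With a uniform initial distribution and a fixed discount $\gamma$, accuracy $\epsilon\to0$ requires
$$d\ \ge\ S(A-1)-(1+o(1))\,\frac{\epsilon}{1-\gamma}\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\,SA$$
whatever the dynamics, and some MDPs attain this bound. For utilities of $k$ returns whose rewards are revealed only at test time, $2S+2k-2$ fixed features suffice for all dynamics, and no fewer do when $A$ is large. With $O(S+k)$ fixed features, every concave utility of $k$ returns also has connected strict superlevel sets and no suboptimal local maximum as a function of the embedding.

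## 1 Introduction

Zero-shot reinforcement learning (RL) trains a family of policies before the task is known. Forward-backward representations (Touati & Ollivier, 2021) do so for additive rewards. Bagatella et al. (2026) extend them to *general utilities*, which are nonlinear functions of the occupancy measure. Their method, Soft FB, learns maximum entropy policies $\pi_z$ and searches over $z\in\mathbb R^d$ at test time. They prove that the family contains a near-optimal policy for every differentiable utility.

That proof assumes an exact factorization of the successor measure, which forces $d\ge SA$ (Zheng et al., 2026). The case for test-time search, however, rests on $d$ being small. Bagatella et al. leave open what the family contains at lower rank.

We find that the answer depends on how many returns the utility involves. Throughout, the MDP is finite, the initial distribution has full support, and the forward map is exact for the given backward map. Our contributions are the following:

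- We bound the rank needed to approximately optimize all Lipschitz utilities, in every MDP with a uniform initial distribution. A construction shows that the second-order term is sharp, including its constant (Theorem 3.1).
- We characterize the backward maps that can optimize all utilities of $k$ unknown returns. For large $A$, the least rank of a single map that does so for all dynamics is exactly $2S+2k-2$ (Theorem 4.1).
- We show that rank $O(S+k)$ also removes spurious valleys and local maxima from the search over $z$, for concave utilities of $k$ returns (Theorems 4.2 and 4.3).

Section 2 fixes the model, and Sections 3 and 4 state the results. Sections 5 and 6 discuss earlier work and limitations. All proofs are in Appendix A.

## 2 Background

Let $(\mathcal S,\mathcal A,P,\mu_0,\gamma)$ be a reward-free MDP with $\gamma\in(0,1)$ and $\mu_0>0$. The normalized state-action occupancies of Markov policies form the polytope
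$$K=\{\mu\ge0:E\mu=(1-\gamma)\mu_0\},\qquad (E\mu)(s)=\sum_a\mu(s,a)-\gamma\sum_{s',a'}P(s|s',a')\mu(s',a').$$
The state marginal $\rho_\mu$ is at least $(1-\gamma)\mu_0$. Hence $\mu$ and its policy $\pi_\mu=\mu/\rho_\mu$ determine each other smoothly.

If $T\subseteq\mathcal S\times\mathcal A$ meets every state, the occupancies supported in $T$ form a face of dimension $|T|-S$. The union of the faces of dimension at most $j$ is therefore
$$K^{(j)}=\{\mu\in K:|\mathrm{supp}\,\mu|\le S+j\}.$$

By the soft Bellman equation, a policy $\pi$ is the maximum entropy optimum for a reward $r$ if and only if
$$\log\pi=r-E^\top V\quad\text{for some }V\in\mathbb R^S.\tag{1}$$

**Soft FB at low rank.** Let $B\in\mathbb R^{d\times SA}$ be the backward map and $M^z$ the successor measure of $\pi_z$. When $M^z=F_z^\top B$ cannot hold, the least-squares forward map is $F_z^\top=M^zB^\top(BB^\top)^{+}$. This is the usual successor-feature reading of FB (Touati et al., 2023). Then $F_z^\top z$ is the Q-function of a reward in the row space of $B$.

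After a linear change of embedding, we may thus take $\pi_z$ to be the maximum entropy optimum for the reward $B^\top z$. This is the model we study. Write $\mu_z$ for the occupancy of $\pi_z$, and set
$$\mathcal F^\circ=\{\mu_z:z\in\mathbb R^d\},\qquad \mathcal F=\overline{\mathcal F^\circ},\qquad L=\mathrm{row}(B)+\mathrm{row}(E).$$
The space $L$ contains the constants. By (1), $\mathcal F^\circ$ consists of the positive $\mu\in K$ with $\log\pi_\mu\in L$. In particular, rank $S(A-1)$ is enough to obtain $\mathcal F=K$.

## 3 Low-rank Representations and General Utilities

Call $B$ *$\epsilon$-accurate* if $\sup_zf(\mu_z)\ge\max_Kf-\epsilon$ for every $f$ that is 1-Lipschitz with respect to $\mathrm{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$. The search over $z$ is unrestricted, and so is the norm of $z$. Define
$$\psi(\epsilon)=\frac{\epsilon}{1-\gamma}\cdot\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}.$$

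**Theorem 3.1.** *Fix $\gamma,\theta\in(0,1)$. The following hold for all $\epsilon$ below a threshold that depends only on $\gamma$ and $\theta$.*

1. *In every MDP with uniform $\mu_0$, every $\epsilon$-accurate map has $d\ge S(A-1)-(1+\theta)\psi(\epsilon)SA$.*
2. *For $A=2$ and all sufficiently large $S$, some MDP with uniform $\mu_0$ has an $\epsilon$-accurate map with $d\le S(A-1)-(1-\theta)\psi(\epsilon)SA$.*

The lower bound uses only the concave imitation objectives $-\mathrm{TV}(\cdot,\nu)$. These can be mollified, so the bound also holds for differentiable utilities. No structure in the dynamics avoids it.

Ignoring a few states would save a fraction of order $\epsilon$ of the dimensions. The construction saves more by using large embeddings. It pushes a few states to nearly deterministic actions, and the choice of those states encodes the policy at many others.

## 4 Utilities of Few Returns

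Theorem 3.1 shows that a small rank requires a restricted class of utilities. For $k\ge1$, a *$k$-return utility* is a function
$$f(\mu)=g(R\mu),\qquad R\in\mathbb R^{k\times SA},\quad g\text{ continuous}.$$
Examples are the worst of $k$ returns, a return penalized for violating $k-1$ constraints, and the error in matching $k$ feature expectations. Both $R$ and $g$ are chosen after $B$, so the rewards need not lie in the row space of $B$.

Call $B$ *$k$-complete* if $\sup_zf(\mu_z)=\max_Kf$ for every $k$-return utility. Call it *$k$-searchable* if, in addition, $\{z:f(\mu_z)>c\}$ is connected or empty for every $c$ whenever $g$ is concave.

### 4.1 Core construction

Assign distinct real labels $t(s,a)$ to the pairs and $u(s)$ to the states. Let $1_s$ be the indicator of state $s$. We use three backward maps, none of which depends on the dynamics.

| Map | Rows | $d$ |
|---|---|---|
| $B_m$ | $t,t^2,\dots,t^{2m}$ | $2m$ |
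| $B_m^+$ | the rows of $B_m$, and $1_s$ for all states but one | $2m+S-1$ |
| $B^\star$ | $1_s$ for all states but one; $t1_s$ for all states; $u^it^2$ for $0\le i\le2k$; $t^i$ for $3\le i\le4k$ | $2S+6k-2$ |

### 4.2 Guarantees

Below, "every MDP" means every choice of $P$, $\gamma$ and $\mu_0>0$ on the given states and actions.

**Theorem 4.1.**

1. *In any MDP, $B$ is $k$-complete if and only if $\mathcal F\supseteq K^{(k-1)}$.*
2. *The map $B_{S+k-1}$, with $d=2S+2k-2$, is $k$-complete in every MDP.*
3. *If $A\ge2^S(2k+1)$, no map with fewer rows is $k$-complete in every MDP.*
4. *If $A\ge2\lceil(k-1)/S\rceil+3$, a map that is $k$-complete in even one MDP has $d\ge S+2k-1$.*

Thus, given enough actions, tailoring the features to the dynamics saves at most $S-1$ dimensions.

Part 1 relies on softness. Reaching an arbitrary vector of $k$ returns can require $k$ randomizations, yet the family only has to contain the policies with $k-1$. It is a topological ball, and this forces it to reach the remaining return vectors.

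### 4.3 Inference

A good embedding is of little use if valleys separate it from the rest of the search space. Removing the valleys costs only a constant factor in rank.

**Theorem 4.2.**

1. *The maps $B^\star$ and $B_m^+$, for any $m\ge S+k$, are $k$-searchable in every MDP. Hence $d=\min\{3S+2k-1,\ 2S+6k-2\}$ suffices.*
2. *If $A\ge2^S(2k+3)$, a map that is $k$-searchable in every MDP has $d\ge2S+2k$.*
3. *If $A\ge2\lceil k/S\rceil+3$, a map that is $k$-searchable in even one MDP has $d\ge S+2k+1$.*

Parts 1 and 2 match asymptotically both when $k/S\to0$ and when $k/S\to\infty$. With one state and $A\ge2k+3$, the thresholds are exactly $2k$ for completeness and $2k+2$ for searchability.

Connected superlevel sets still allow non-strict local maxima. A larger polynomial degree excludes these too, with no genericity assumption on the rewards.

**Theorem 4.3.** *Let $B=B^+_{2(S+k-1)}$, so that $d=5S+4k-5$. In every MDP and for every $R\in\mathbb R^{k\times SA}$, the map $z\mapsto R\mu_z$ is open from $\mathbb R^d$ to $R(K)$. Consequently, if $g$ is concave, every local maximizer of $z\mapsto g(R\mu_z)$ is optimal among all Markov policies.*

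Since $2(S+k-1)\ge S+k$, this map is also $k$-searchable.

## 5 Related Works

**Zero-shot reinforcement learning.** The guarantees of Touati & Ollivier (2021) and Bagatella et al. (2026) for exact representations apply at full rank. Zheng et al. (2026) show that exactness requires this rank, and that predicted values can be arbitrarily wrong below it. Their bound concerns the factorization and leaves open what a search over $z$ can reach. Ours concern the best policy in the family.

**Exponential families.** With one state, $\mathcal F^\circ$ is an exponential family. Rauh (2013) shows that its worst-case KL error is at least $\log(A/(d+1))$, and at least $\log2$ unless the family is full. A large KL error does not imply a large total variation error, so these bounds do not give Theorem 3.1. Low-dimensional families whose closures contain sparse distributions appear in Ay & Knauf (2006) and Kahle (2010). The neighborliness of the moment curve (Gale, 1963) and the limited randomization of constrained optima (Altman, 1999) are classical.

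**Projections of polytopes.** The polytope $K$ is combinatorially a product of simplices. Building on Sanyal (2009), Matschke et al. (2011) show that a projection preserving the $j$-skeleton of such a product needs dimension $S+2j+1$ when the factors are large; see also Rörig & Sanyal (2012). The single-MDP bounds in Theorems 4.1 and 4.2 follow from their result once our reductions to skeleta are available. We include a short direct proof because the stronger bound over all dynamics extends it.

**Optimization landscapes.** Global optimality results for general utilities use tabular policies or a parameterization that can be inverted onto occupancies (Zhang et al., 2020; Barakat et al., 2025). Zeng et al. (2023) prove that superlevel sets are connected for tabular and overparameterized policies. For bandits with few features, Mei et al. (2023) and Lin et al. (2025) prove convergence under conditions that tie the features to the reward. Theorems 4.2 and 4.3 hold for all rewards at once, in a dimension independent of $A$.

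Three ideas in our proofs come from elsewhere. The necessity of the skeleton parallels the two-piece property (Banchoff, 1971). The tilt $\exp(\xi q-\xi^2q^2/2)$ is a deterministic form of stochastic localization (Eldan, 2013). The final count in Lemma A.4 imitates the classical argument on Weierstrass gaps.

## 6 Conclusion

Under a uniform initial distribution, Soft FB needs almost full rank to optimize all Lipschitz utilities to small error. For utilities of $k$ returns, rank $O(S+k)$ is enough to approach every optimum and, in the concave case, to give a benign search landscape. This order is necessary when there are enough actions.

**Limitations and Future Work.** Our upper bounds use designed state-action features. We do not show that the FB loss learns them, and the upper bounds do not cover state-only backward maps. Polynomial features can be badly conditioned, optima may be approached only as $\|z\|\to\infty$, and we prove no convergence rate. The exact threshold for searchability with $S>1$ remains open. So does the worst-case rank of a $k$-complete map tailored to its MDP.

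## A Theoretical results and proofs

### A.1 Proof of Theorem 3.1

Put $n=SA$ and $\delta=\epsilon/(1-\gamma)$. Fix a small $\kappa>0$, depending only on $\theta$.

**Lower bound.** For $x\in[-\eta,\eta]^n$, let $\pi^x$ be the maximum entropy optimum for the reward $x$, with occupancy $\mu^x$. The soft Bellman operator is a contraction, so the soft Q-function is within $\eta/(1-\gamma)$ of a constant. Choose $\eta=\eta(\kappa,\gamma)>0$ so that $\pi^x\ge(1-\kappa)/A$. Then $\mu^x\ge(1-\kappa)(1-\gamma)/n$.

By accuracy, each $x$ has a $z$ with $\mathrm{TV}(\mu_z,\mu^x)\le\epsilon/(1-\kappa)$. Let $T$ be the set of pairs at which $\mu_z<\kappa\mu^x$. Each contributes at least $(1-\kappa)^2(1-\gamma)/n$ to $\sum(\mu^x-\mu_z)_+=\mathrm{TV}(\mu_z,\mu^x)$. Hence
$$|T|\le\tau:=\delta n/(1-\kappa)^3 .$$
Now write $\log\pi=\log\mu-\log\rho$, and use $\rho\ge(1-\gamma)/S$ and $|\log a-\log b|\le|a-b|/\min(a,b)$. This gives
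$$\sum_{(s,a)\notin T}|\log\pi^x(a|s)-\log\pi_z(a|s)|\le\frac{2\tau}\kappa+2\tau\le\lambda:=\frac{4\tau}\kappa.\tag{2}$$

Let $m=n-\dim L\ge S(A-1)-d$ and $m'=m-\lfloor\tau\rfloor$. We may assume $m'\ge1$, since otherwise the claim holds. Take a surjection $\Gamma:\mathbb R^n\to\mathbb R^m$ with kernel $L$, and let $Z=\Gamma([-\eta,\eta]^n)$.

For each $T$ with $|T|\le\tau$, choose an orthogonal projection $P_T$ of rank $m'$ that kills $\Gamma(\mathbb R^T)$. Put $h_i=P_T\Gamma e_i$ and $C_T=\lambda\,\mathrm{conv}\{\pm h_i\}$. By (1), $\Gamma x=\Gamma(\log\pi^x-\log\pi_z)$. So (2) shows that the sets $P_T^{-1}(C_T)$ cover $Z$.

We bound the share of $Z$ that one such set covers. Let $\Sigma$ be the sum of $|\det(h_i)_{i\in I}|$ over all $m'$-subsets $I$. The zonotope volume formula (Shephard, 1974) gives
$$\mathrm{vol}(P_TZ)=(2\eta)^{m'}\Sigma.$$
By Carathéodory's theorem, $C_T$ is covered by simplices spanned by the origin and $m'$ of the points $\pm\lambda h_i$. Therefore
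$$\mathrm{vol}(C_T)\le(2\lambda)^{m'}\Sigma/m'!.$$

Let $v^*$ be the largest volume of a fiber of $P_T$ in $Z$, attained over $w^*$. By convexity, each fiber over $(w^*+P_TZ)/2$ contains a half-size copy of that fiber. Thus $\mathrm{vol}(Z)\ge2^{-m}v^*\,\mathrm{vol}(P_TZ)$, and
$$\frac{\mathrm{vol}(Z\cap P_T^{-1}(C_T))}{\mathrm{vol}(Z)}\le 2^m\frac{(\lambda/\eta)^{m'}}{m'!}.$$

For small $\epsilon$ we have $\tau\le n$, so there are at most $(en/\tau)^\tau\le(e/\delta)^\tau$ sets $T$. Write $m'=\ell\tau$. Summing over $T$, with $m\le m'+\tau$ and $m'!\ge(m'/e)^{m'}$, yields
$$\ell\log\frac{\ell\eta\kappa}{8e}\le\log\frac{2e}\delta .$$
Hence $\ell\le(1+o(1))\log(1/\delta)/\log\log(1/\delta)$, uniformly over MDPs. Since $m\le(\ell+1)\tau$, part 1 follows.

**Construction.** Let $A=2$, and let every transition lead to one state $s_0$. Every other state then has mass $(1-\gamma)/S$ under every policy. Also, $\mathrm{row}(E)$ consists of all functions of the state. So any $d$-dimensional space of logit vectors is realized by a map with $d$ rows.

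We impose linear constraints on the logits of states other than $s_0$. Call the total variation error of the policy at a state its *cost*. It suffices to approximate every target policy at total cost at most $\delta S$.

Fix a large integer $b$, depending only on $\theta$, and set
$$\ell=\Big\lfloor\frac{(1-\kappa)\log(1/\delta)}{\log\log(1/\delta)}\Big\rfloor,\qquad M=\lceil b\ell\log(b\ell)\rceil,\qquad \mathcal G=\tfrac1{b\ell}\{-M,\dots,M\},\qquad\omega=\tfrac{2M+1}{b\ell}.$$
Every probability is within $1/(b\ell)$ of one whose logit lies in $\mathcal G$.

A *group* consists of $b\ell$ coded states, with logits $x\in(\mathbb R^\ell)^b$, and a set of dictionary states $j$. Each dictionary state has a logit $y_j$ and a vector $v_j\in(\mathbb R^\ell)^b$. There are two kinds:

- For each $i\le b$ and $w\in\mathcal G^\ell$, a state whose vector is $w$ in block $i$ and zero elsewhere.
- For each $h\in\mathcal G^\ell$ and $c\in\{-1,0,1\}^{b\ell}$, a state whose vector is $(h,\dots,h)+\omega c$.

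A group has $\exp((1+o(1))\ell\log\ell)$ states, which is at most $1/\delta$ for small $\delta$. On each group we impose the $b\ell$ independent constraints
$$x=\sigma\sum_jy_jv_j,$$
where $\sigma>0$ is small.

Fix a target policy, and let $p_j$ be its probability of the first action at state $j$. Round the target on the coded states to logits $a\in(\mathcal G^\ell)^b$, at cost at most $1$. Draw $h\in\mathcal G^\ell$ uniformly. Reducing modulo $\omega$, write
$$a_i=w_i+h+\omega c_i,\qquad w_i\in\mathcal G^\ell,\quad c_i\in\{-1,0,1\}^\ell .$$
Each $w_i$ is uniform on $\mathcal G^\ell$. Choose the dictionary logits as follows.

- Give state $(h,c)$ the logit $1/\sigma$. This costs at most $1$.
- For each $i$, toss a fair coin. Either give $(i,w_i)$ the logit $1/\sigma$, or give $(i,-w_i)$ the logit $-1/\sigma$. As $\sigma\to0$, the expected cost tends to $\frac12\mathbb E[1-p_{(i,w_i)}]+\frac12\mathbb E[p_{(i,-w_i)}]=\frac12$.
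- Give the other dictionary states their target logits, clipped to a fixed interval wide enough that their total cost is at most $\frac12$.

As $\sigma\to0$, the constraints give $x\to a$, uniformly over targets. So for one fixed small $\sigma$, every target has an outcome whose cost on the group is at most $b/2+3$.

Use $\lfloor\delta S/(b/2+3)\rfloor$ disjoint groups. They fit among the $S-1$ available states. Leave all other states unconstrained. The total cost is at most $\delta S$, and the number of constraints is
$$b\ell\Big\lfloor\frac{\delta SA}{b+6}\Big\rfloor\ge(1-\theta)\psi(\epsilon)SA$$
for small $\epsilon$ and large $S$. ∎

### A.2 The geometry of the family

The first lemma is a form of maximum causal entropy duality (Ziebart et al., 2010) that includes the boundary.

**Lemma A.1.** *If $\mu\in\mathcal F$, $\nu\in K$ and $B\nu=B\mu$, then $\mathrm{supp}\,\nu\subseteq\mathrm{supp}\,\mu$. Moreover, $B$ maps $\mathcal F$ homeomorphically onto $B(K)$, and maps $\mathcal F^\circ$ onto its relative interior.*

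*Proof.* Define
$$H(\nu)=-\langle\nu,\log\pi_\nu\rangle,\qquad D(\nu\|\mu)=\sum_s\rho_\nu(s)\,\mathrm{KL}\big(\pi_\nu(\cdot|s)\,\|\,\pi_\mu(\cdot|s)\big).$$
Take $\mu_i\in\mathcal F^\circ$ converging to $\mu$. Since $\nu-\mu\perp L$,
$$D(\nu\|\mu_i)=-\langle\mu,\log\pi_{\mu_i}\rangle-H(\nu)\longrightarrow H(\mu)-H(\nu).$$
So $D(\nu\|\mu)=H(\mu)-H(\nu)$ is finite, which gives the inclusion of supports. If also $\nu\in\mathcal F$, then $D(\nu\|\mu)+D(\mu\|\nu)=0$, so $\nu=\mu$. Thus $B$ is injective on $\mathcal F$.

Next let $\nu\in K$ be positive, and let $\mu$ maximize $H$ on $K$ subject to $B\mu=B\nu$. Suppose $\mu$ has a zero entry. State marginals are bounded below, so a step of size $\xi$ toward $\nu$ raises $H$ by $c\,\xi\log(1/\xi)-O(\xi)$ with $c>0$. This is impossible, so $\mu>0$.

The Lagrange condition now gives $\nabla H(\mu)=-\log\pi_\mu\in L$, that is, $\mu\in\mathcal F^\circ$. Hence $B(\mathcal F^\circ)=B(\mathrm{relint}\,K)=\mathrm{relint}\,B(K)$. Compactness of $\mathcal F$ finishes the proof. ∎

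We use three consequences.

- The map $\Pi=(B|_{\mathcal F})^{-1}\circ B$ is a continuous retraction of $K$ onto $\mathcal F$.
- If $\mu$ is the only point of $K$ with features $B\mu$, then $\mu\in\mathcal F$.
- If $L$ contains $t,\dots,t^{2m}$, then every $\mu\in K$ with at most $m$ nonzero entries lies in $\mathcal F$.

The third follows from the second by *moment uniqueness*. If $\nu\ge0$ has the same moments as $\mu$ up to order $2m$, then pairing with $\prod_{i\in\mathrm{supp}\,\mu}(t-t_i)^2$ shows that $\nu$ is supported in $\mathrm{supp}\,\mu$. Interpolation then gives $\nu=\mu$.

**Lemma A.2.** *Let $j\ge0$.*

1. *If $A\ge2\lceil j/S\rceil+3$ and $\mathcal F\supseteq K^{(j)}$ in some MDP, then $d\ge S+2j+1$.*
2. *If $A\ge2^S(2j+3)$ and $\mathcal F\supseteq K^{(j)}$ in every MDP, then $d\ge2S+2j$.*

*Proof.* Write $j=\sum_sj_s$ with $0\le j_s\le\lceil j/S\rceil$. Call $v\ne0$ *forbidden* if $Bv=0$ and $v$ has at most $j_s+1$ negative entries in each state $s$.

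We first show that if $\mathcal F\supseteq K^{(j)}$, then no forbidden $v$ satisfies $Ev=0$. Otherwise take $\mu\in K^{(j)}$ whose support contains the negative entries of $v$. For small $\xi>0$, the point $\nu=\mu+\xi v$ lies in $K$ and has $B\nu=B\mu$. By Lemma A.1, $\nu\in K^{(j)}\subseteq\mathcal F$. This contradicts the injectivity of $B$ on $\mathcal F$.

A *block* is a choice of $2j_s+3$ actions in each state, so it has $2j+3S$ pairs. For $v$ supported on a block, the median of its block entries in state $s$ is a continuous odd function of $v$. Apply the Borsuk–Ulam theorem to the $S-1$ differences of these medians. It shows that any space of such vectors with dimension at least $S$ contains a nonzero $v$ whose medians all equal one number $c$. After a sign change, $c\ge0$. Then $v$ has at most $j_s+1$ negative entries in each state $s$.

For part 1, suppose $d\le S+2j$. The vectors on a block with $Ev=0$ and $Bv=0$ form a space of dimension at least $S$. It contains a forbidden vector, a contradiction.

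For part 2, suppose $d\le2S+2j-1$, and take $2^S$ disjoint blocks. On each, the conditions $Bv=0$ and $\sum v=0$ define a space of dimension at least $S$. So each block carries a forbidden vector with sum zero and equal medians. Call a vector *mixed* if some state has entries of both signs.

Suppose none of these $2^S$ vectors is mixed. Each has a state with a negative entry, and that state has no positive entry, so $c=0$. Each vector therefore also has at most $j_s+1$ positive entries in each state $s$. By pigeonhole, two of them, $v'$ and $v''$, have the same nonempty set of states with negative entries. Then $v'-v''$ is forbidden and mixed, and it has sum zero.

In either case there is a mixed forbidden $v$ with sum zero. Scale it so that $\|v\|_1=2$, and put $\bar v(s)=\sum_av(s,a)$. Because $v$ is mixed, $\|\bar v\|_1<2$. Choose $\gamma\in(\|\bar v\|_1/2,1)$ and distributions $\alpha,\beta$ on $\mathcal S$ with $\gamma(\alpha-\beta)=\bar v$. Let $P(\cdot|s,a)$ be $\alpha$ where $v>0$ and $\beta$ elsewhere. In this MDP, $Ev=\bar v-\gamma(\alpha-\beta)=0$, a contradiction. ∎

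### A.3 Proof of Theorem 4.1

For $y\in R(K)$, write $K_y=K\cap R^{-1}(y)$.

Suppose $B$ is $k$-complete, and let $\mu\in K^{(k-1)}$. Let the first row of $R$ be the indicator of the complement of $\mathrm{supp}\,\mu$. Let the other $k-1$ rows separate the points of the face with that support. Then $\mu$ is the only maximizer of $\nu\mapsto-\|R\nu-R\mu\|^2$ on $K$. Since $\mathcal F$ is compact, $\mu\in\mathcal F$.

Conversely, suppose $\mathcal F\supseteq K^{(k-1)}$. It suffices to show that $R(\mathcal F)=R(K)$ for every $R$. Take a vertex $\mu$ of $K_y$, and let $G$ be the smallest face of $K$ containing it. Then $R$ is injective on $G$, so $\dim G\le k$.

If $\dim G<k$, then $\mu\in\mathcal F$. Otherwise $R\circ\Pi\circ(R|_G)^{-1}$ is a continuous map from the $k$-polytope $R(G)$ to $\mathbb R^k$ that fixes the boundary. By Brouwer's no-retraction theorem, it takes the value $y$. This proves part 1.

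Part 2 follows from part 1 and moment uniqueness with $m=S+k-1$. Parts 3 and 4 follow from part 1 and Lemma A.2 with $j=k-1$. ∎

### A.4 Proof of Theorem 4.2

We use the continuation theorem of Leray & Schauder (1934) in the following form. Let $\Omega\subset\mathbb R^k$ be bounded and open, and let $h:\overline\Omega\times[0,1]\to\mathbb R^k$ be continuous. Suppose that $h\ne y$ on $\partial\Omega\times[0,1]$ and that $\deg(h(\cdot,0),\Omega,y)\ne0$. Then $h^{-1}(y)$ contains a connected set that meets both $\Omega\times\{0\}$ and $\Omega\times\{1\}$.

**Lemma A.3.** *Suppose that $L$ contains all functions of the state, and that:*

- *(a) $\mathcal F\supseteq K^{(k)}$;*
- *(b) for every $T$ that meets every state and has $|T|>S+k$, there is a space $Q\subseteq\mathbb R^T$ of dimension $S+k+1$ with $q,q^2\in L|_T$ for all $q\in Q$.*

*Then $Y=\mathcal F\cap K_y$ is nonempty and connected for every $R\in\mathbb R^{k\times SA}$ and every $y\in R(K)$.*

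*Proof.* **Step 1: the set $K^{(k)}\cap K_y$ lies in one component of $Y$.**

The vertices of $K_y$ lie in $K^{(k)}$. Every other point of $K^{(k)}\cap K_y$ is joined to such a vertex within its own face. The graph of $K_y$ is connected, so it suffices to connect the two ends of an edge of $K_y$ within $Y$.

Let $G$ be the smallest face of $K$ containing the edge. The edge equals $G\cap K_y$ and meets the relative interior of $G$, so $\dim G\le k+1$. If $\dim G\le k$, the edge lies in $Y$.

Otherwise $R(G)$ is a $k$-polytope whose interior $\Omega$ contains $y$. The fibers of $R$ in $G$ are parallel segments $[\sigma_0(w),\sigma_1(w)]$, whose endpoints are continuous and piecewise affine in $w\in R(G)$. Define
$$\chi(w,\xi)=\Pi\big((1-\xi)\sigma_0(w)+\xi\sigma_1(w)\big),\qquad h=R\circ\chi .$$
If $\xi\in\{0,1\}$ or $w\in\partial\Omega$, the argument of $\Pi$ lies in $\partial G\subseteq\mathcal F$, and so $h(w,\xi)=w$. The continuation theorem gives a connected subset of $h^{-1}(y)$ containing $(y,0)$ and $(y,1)$. Its image under $\chi$ connects the two ends of the edge in $Y$.

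**Step 2: there is no other component.**

Otherwise $Y=X\sqcup X'$ with $X,X'$ compact and nonempty, and with $X\cap K^{(k)}=\emptyset$. Choose $\zeta>0$ smaller than the distance from $X$ to $X'\cup K^{(k)}$. On the set of $\mu\in\mathcal F$ within distance $\zeta$ of $X$, maximize
$$\phi(\mu)=\|\mu\|_2^2-C\|R\mu-y\|_2^2 .$$
We have $\phi>0$ on $X$. The points of $\mathcal F$ at distance exactly $\zeta$ form a compact set disjoint from $Y$, so $\phi<0$ there for large $C$. The maximizer $\mu$ is therefore a local maximizer of $\phi$ on $\mathcal F$. Its support $T$ has more than $S+k$ elements.

By (b), there is a nonzero $q\in Q$ with $E(\mu q)=0$ and $R(\mu q)=0$, where products are entrywise. Consider the policies
$$\pi^\xi\propto\pi_\mu\exp(\xi q-\xi^2q^2/2).$$
Tilting by an element of $L$ preserves $\mathcal F^\circ$, because the log-normalizer is a function of the state. By continuity, it also preserves $\mathcal F$. So the occupancy $\mu^\xi$ of $\pi^\xi$ lies in $\mathcal F$.

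We have $\exp(\xi q-\xi^2q^2/2)=1+\xi q+O(\xi^3)$. For small $|\xi|$, the point $\mu+\xi\mu q$ lies in $K$, and its policy is proportional to $\pi_\mu(1+\xi q)$. Hence $\mu^\xi=\mu+\xi\mu q+O(\xi^3)$, and
$$\phi(\mu^\xi)+\phi(\mu^{-\xi})-2\phi(\mu)=2\xi^2\|\mu q\|_2^2+O(\xi^3)>0$$
for small $\xi\ne0$. This contradicts local maximality. ∎

**The hypotheses hold for $B_m^+$ with $m\ge S+k$.** Moment uniqueness gives (a). For (b), take the polynomials in $t$ of degree at most $S+k$.

**The hypotheses hold for $B^\star$.** For a support $T$, let $I$ be the set of states with at least two actions in $T$.

For (a), let $\mu\in K^{(k)}$. Then $|I|\le k$, and at most $2k$ support pairs lie over $I$. For $s\notin I$, let $t_s$ be the label of the action played there, and let $t_s=0$ for $s\in I$. The function
$$(s,a)\mapsto(t(s,a)-t_s)^2\prod_{s'\in I}(u(s)-u(s'))^2$$
lies in $L$, is nonnegative, and vanishes on $\mathrm{supp}\,\mu$. So any $\nu\in K$ with $B\nu=B\mu$ plays the same actions as $\mu$ outside $I$. The state indicators force the same masses there. Over $I$, the two vectors then have equal moments up to order $4k$, so they agree. Hence $\mu\in\mathcal F$.

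For (b), there are two cases.

- If $|I|>k$, take all $q=p(u)\,t+c(s)$ with $\deg p\le k$ and $c\in\mathbb R^S$. If such a $q$ vanishes on $T$, then $p$ has $|I|>k$ roots, so $p=0$ and $c=0$. The dimension is thus $S+k+1$. Also $q^2=p(u)^2t^2+2c\,p(u)\,t+c^2\in L$.
- If $|I|\le k$, then more than $|I|+k$ pairs of $T$ lie over $I$. Take all $q$ that agree on those pairs with one polynomial in $t$ of degree at most $|I|+k$, and are arbitrary on the other $S-|I|$ pairs. The dimension is again $S+k+1$. Polynomials of degree at most $4k$ and state indicators represent both $q$ and $q^2$ on $T$.

**Proof of part 1.** Lemma A.3 shows that $R:\mathcal F\to R(K)$ is onto, which gives completeness. It is also a closed map with connected fibers, so preimages of connected sets are connected. For concave $g$, the set $O=\{\mu\in\mathcal F:g(R\mu)>c\}$ is therefore connected and open in $\mathcal F$.

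By Lemma A.1, identify $\mathcal F$ with a polytope and $\mathcal F^\circ$ with its relative interior. Each point of $O$ has a convex neighborhood in $O$ that meets $\mathcal F^\circ$ in a nonempty convex set. A separation of $O\cap\mathcal F^\circ$ would thus extend to a separation of $O$. So $O\cap\mathcal F^\circ$ is connected.

Finally, by (1), $\log\pi_z$ and the class of $B^\top z$ modulo $\mathrm{row}(E)$ determine each other continuously. So $z\mapsto\mu_z$ is a linear projection followed by a homeomorphism onto $\mathcal F^\circ$. The superlevel set in $z$ is therefore connected.

**Proof of parts 2 and 3.** Let $B$ be $k$-searchable. For $c>0$, the closures of the sets $\{\mu_z:\|R\mu_z-y\|^2<c\}$ are nested, compact and connected. Their intersection $\mathcal F\cap K_y$ is therefore connected.

Let $\mu$ lie in the relative interior of a $k$-dimensional face $G$. Take the first row of $R$ as in Section A.3, and let the other rows have rank $k-1$ on $G$. With $y=R\mu$, the set $K_y$ is a chord of $G$ through $\mu$. Its endpoints lie in $K^{(k-1)}$, hence in $\mathcal F$ by Theorem 4.1. By connectedness, the whole chord lies in $\mathcal F$.

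Thus $\mathcal F\supseteq K^{(k)}$, and Lemma A.2 with $j=k$ gives both bounds. ∎

### A.5 Proof of Theorem 4.3

Let $\mathcal P_j$ denote the real polynomials of degree at most $j$, equipped with a Euclidean norm.

**Lemma A.4.** *Let $t_1,\dots,t_n$ be distinct reals. Let $c_1,\dots,c_n$ span $\mathbb R^N$, and suppose that some linear functional is positive on all of them. If $m\ge2N-2$, then*
$$\Phi:\mathcal P_{2m}\to\mathbb R^N,\qquad\Phi(p)=\sum_ic_ie^{p(t_i)},$$
*is an open map.*

*Proof.* It suffices to show that every nonempty relatively open subset $Y$ of a fiber $\Phi^{-1}(y)$ contains a point at which $D\Phi$ is onto.

For any polynomial $w$, put
$$\Lambda_pw=\sum_ic_ie^{p(t_i)}w(t_i).$$
Then $D\Phi(p)$ is the restriction of $\Lambda_p$ to $\mathcal P_{2m}$. Let $J(p)$ be the least $j$ with $\Lambda_p\mathcal P_j=\mathbb R^N$; it exists by interpolation. Choose $p_0\in Y$ minimizing $J(p)$, and write $J=J(p_0)$. Suppose for contradiction that $J>2m$.

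Call $j$ a *jump* if $\Lambda_{p_0}\mathcal P_j\ne\Lambda_{p_0}\mathcal P_{j-1}$, with $\mathcal P_{-1}=\{0\}$. There are exactly $N$ jumps $j_1<\dots<j_N=J$. The positive functional gives $j_1=0$.

For each non-jump $b<J$, choose $w_b$ of degree exactly $b$ with $\Lambda_{p_0}w_b=0$. Define
$$\Delta_b(p)=\det(\Lambda_pt^{j_1},\dots,\Lambda_pt^{j_{N-1}},\Lambda_pw_b).$$
All columns lie in $\Lambda_p\mathcal P_{J-1}$, so $\Delta_b$ vanishes on $Y$ by the minimality of $J$. At $p_0$ the last column is zero. Hence
$$D\Delta_b(p_0)[q]=\det\big(\Lambda_{p_0}t^{j_1},\dots,\Lambda_{p_0}t^{j_{N-1}},\Lambda_{p_0}(qw_b)\big),$$
and
$$D\Delta_b(p_0)[q]\ne0\quad\text{whenever }\deg q=J-b.\tag{3}$$

Let $\Psi(p)=\sum_b\Delta_b(p)^2-\|p-p_0\|^4$. Take a closed ball around $p_0$ whose intersection with the fiber lies in $Y$. On that intersection, $p_0$ is the unique maximizer of $\Psi$. So the maximizers $p_l$ of $\Psi-l\|\Phi-y\|^2$ on the ball converge to $p_0$ as $l\to\infty$. In particular, they are eventually interior.

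Since $m+1-N\ge N-1$, there is a space $Q_l\subseteq\mathcal P_m\cap\ker\Lambda_{p_l}$ of dimension $N-1$. For $q\in Q_l$,
$$\Phi(p_l+\xi q-\xi^2q^2/2)=\Phi(p_l)+O(\xi^3).$$
The second-order optimality condition along this curve gives
$$D^2\Psi(p_l)[q,q]-D\Psi(p_l)[q^2]\le0.$$

Pass to a subsequence along which $Q_l$ converges to a space $Q\subseteq\mathcal P_m\cap\ker\Lambda_{p_0}$ of dimension $N-1$. We have
$$D\Psi(p_0)=0,\qquad D^2\Psi(p_0)[q,q]=2\sum_b\big(D\Delta_b(p_0)[q]\big)^2.$$
Therefore $D\Delta_b(p_0)[q]=0$ for every $q\in Q$ and every non-jump $b<J$.

The nonzero elements of $Q$ have $N-1$ distinct degrees $a$. These lie in $\{1,\dots,m\}$, because $\Lambda_{p_0}1\ne0$. By (3), each $J-a$ must be a jump, and it lies strictly between $0$ and $J$. Together with $0$ and $J$, this gives $N+1$ jumps, a contradiction. ∎

To prove the theorem, fix $z$. For each pair $i=(s,a)$, let $c_i$ be $\mu_z(i)$ times the $i$-th column of the stacked matrix $(E;R)$. These vectors span the range of that matrix, whose dimension is $N\le S+k$. Each column of $E$ sums to $1-\gamma$, which supplies the positive functional. So Lemma A.4 applies with $m=2(S+k-1)$.

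It follows that every $y\in R(K)$ near $R\mu_z$ has a small $p\in\mathcal P_{2m}$ with
$$\mu_ze^{p(t)}\in K,\qquad R\big(\mu_ze^{p(t)}\big)=y.$$
The log-policy of $\mu_ze^{p(t)}$ differs from $\log\pi_z$ by $p(t)$ plus a small function of the state. Up to a constant, this difference equals $B^\top h$ for a small $h$. By (1), $\mu_ze^{p(t)}=\mu_{z+h}$. This proves openness.

If $z$ is a local maximizer of $g(R\mu_z)$, then openness makes $R\mu_z$ a local maximizer of $g$ on the convex set $R(K)$. For concave $g$, it is a global maximizer. ∎
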